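# SECONDARY GRADIENT DESCENT FOR EVEN CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a constant step $\tau$ can oscillate across a manifold of global minima while drifting slowly along it. Cooper asked which function this drift minimizes for a general loss. We answer this, in the limit of small oscillations, for losses $\ell\circ f$ in which $f$ is a $C^3$ submersion and $\ell$ is even, $C^1$, locally strongly convex, subquadratic and definable. Examples are $\sum|f_i|^p$ with $1<p<2$, and the log-cosh and pseudo-Huber losses. In every codimension, each limit of the drift is a generalized gradient flow of a critical value of one explicit function, interrupted only by jumps to higher critical values. The largest critical value is a penalized form of the objective of sharpness-aware minimization. For the log-cosh and pseudo-Huber losses with exactly one unstable Hessian eigenvalue, it is the value followed from almost every initial offset. If its flow is nondegenerate, the iterates then converge to a global minimum of sharpness $(2-o(1))/\tau$. Our error bounds are independent of the number of parameters, and we apply them to wide two-layer networks trained above the stability threshold.

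## 1. Introduction

In [C18], Cooper studied discrete gradient descent near the manifold $M=\{f_1=\dots=f_d=0\}$ for the losses $L_1=\sum|f_i|$ and $L_2=\sum f_i^2$. On $L_1$, and on $L_2$ with label noise, the iterates keep moving after they arrive near $M$. If the hypersurfaces $\{f_i=0\}$ are perpendicular and $M$ has orthogonal coordinates, this *secondary gradient descent* decreases $K=\operatorname{tr}H(L_2)|_M$. That paper ends with the prediction that for a general loss the drift minimizes some function $\tilde J$, and leaves its formula open.

In this paper we find the formula for a class of even convex losses lying between $L_1$ and $L_2$, with no condition on angles or coordinates. Let $L_q(v)$ be the loss at $q+v$ when $f$ is replaced by its linearization at $q\in M$. The relevant functions on $M$ are the critical values of
$$v\longmapsto L_q(v)-|v|^2/\tau .\tag{1.1}$$
The largest of them is the objective of sharpness-aware minimization [FKMN21] for the linearized model, with the constraint on $v$ replaced by a penalty. The reason (1.1) appears is that, after the sign of every second offset from $M$ is reversed, the oscillation becomes gradient *ascent* on (1.1). Convexity makes this ascent monotone at every step size.

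Our results concern the limit in which the width $\varepsilon$ of the oscillation tends to zero, in a region where $Df$ has full rank.

Theorem 1 describes all subsequential limits over $O(\varepsilon^{-2})$ steps, for definable losses. They descend a critical value of (1.1) and can only jump upward. No noise, spectral gap or genericity is assumed. Theorem 2 shows that, for $C^2$ losses, polynomially small noise removes the strict saddles of (1.1) from this description. Theorem 3 gives the error bound $O(\varepsilon)$ while a nondegenerate local maximum is followed. An example shows that more than one critical value is needed in general.

Theorem 4 treats losses such as log-cosh when exactly one Hessian eigenvalue exceeds $2/\tau$. Then $\tilde J$ is the global maximum of (1.1), for almost every initial offset. If its flow satisfies a gradient inequality, the iterates converge to a minimum at the edge of stability [CKL+21]. Theorem 5 verifies these hypotheses for wide two-layer networks whose limiting kernel is positive definite with a simple top eigenvalue, for a width-independent interval of step sizes.

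**1.1. Earlier work.** For label noise, Cooper's geometric assumptions were removed in [BGVV20, LWA22]. For oscillations produced by the step size itself, the closest limit theorem is that of Arora, Li and Panigrahi [ALP22]. They treat normalized gradient descent and gradient descent on $\sqrt L$, using a small injected perturbation and a gap below the top eigenvalue. Ahn et al. [ABC+23] proved convergence to the edge of stability for even convex losses in the two-variable model $\ell(xy)$, with a finer bound than ours in that model. Song and Yun [SY23] treated networks with one data point. Local theories near the stability threshold appear in [DNL23, MMP+25, MV26], and Josz [J26] obtains flat minima for normalized descent when a suitable Lyapunov function exists.

Central flow [CDT+25] and rod flow [RC26] are formally derived models of oscillating descent. The former is justified in [A26] for structured losses with a fixed unstable direction. Litman [L26] showed that two-cycles are the critical points of a function which reduces to (1.1) in our setting. What we add is that this function is monotone along orbits, together with the resulting limit theorems, which allow any number of unstable directions at any distance above the threshold.

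## 2. General facts

Let $\ell:\mathbb R^d\to\mathbb R$ be even, convex and $C^1$. For a positive definite matrix $G$, put
$$|u|_G^2=u^TG^{-1}u,\qquad F_G(u)=u-G\nabla\ell(u),\qquad \Phi(G,u)=\ell(u)-|u|_G^2 .$$
If $G=AA^T$, then $F_G$ updates the residual $u=Ax$ under gradient descent on $\ell(Ax)$ with unit step. A *critical point* will always mean a zero of $\nabla_u\Phi=\nabla\ell(u)-2G^{-1}u$, that is, a solution of $F_G(u)=-u$.

The first lemma is the basis of the paper. It is a descent lemma after a change of sign, in the spirit of the period-two theorem for symmetric threshold networks [GO80].

**Lemma 1.** *Let $u'=F_G(u)+\zeta$, $\rho=\nabla_u\Phi(G,u)$ and $v=G\rho-\zeta$. If $\ell$ is $\mu$-strongly convex on a ball centered at $0$ containing $u$ and $u'$, then*
$$\Phi(G,u')\ge\Phi(G,u)+\tfrac\mu2|v|^2+\langle G^{-1}\zeta,v\rangle .$$

**Proof.** We have $-u'=u+v$. By evenness and strong convexity,
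$$\Phi(G,u')=\Phi(G,u+v)\ge\Phi(G,u)+\langle\rho,v\rangle-v^TG^{-1}v+\tfrac\mu2|v|^2 .$$
Finally, $\rho-G^{-1}v=G^{-1}\zeta$. ∎

*Definable* means definable in an o-minimal structure on the real field. This includes the functions built from algebraic operations, $|\cdot|$, $\exp$ and $\log$ [W96]. We use $C^1$ cell decomposition, uniform finiteness and definable choice from [D98]. The next lemma is a version of the projection formula of [BDLS07].

**Lemma 2.** *Let $\ell$ be definable. Then $\Phi(G,\cdot)$ has finitely many critical values $J_1(G)>J_2(G)>\cdots$. The positive definite matrices can be partitioned into finitely many embedded $C^1$ manifolds $\Sigma$ with the following properties. On each $\Sigma$, the number of critical values is constant and every $J_k$ is $C^1$. For $G\in\Sigma$ and every critical point $u$ of value $J_k(G)$,*
$$dJ_k(G)[H]=\tfrac14\nabla\ell(u)^TH\,\nabla\ell(u)\qquad(H\in T_G\Sigma).\tag{2.1}$$

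**Proof.** The critical set of $\Phi(G,\cdot)$ is a finite union of connected $C^1$ cells, on each of which $\Phi(G,\cdot)$ is constant. Uniform finiteness bounds the number of values independently of $G$. Decompose the set of matrices into cells $\Sigma$ on which this number is constant and the $J_k$ are $C^1$.

The set $\Sigma'\subset\Sigma$ where (2.1) fails for some $k$ and $u$ is definable. Suppose it has interior in $\Sigma$. On a smaller open set we can then fix $k$ and choose an offending $u(G)$ of class $C^1$. Differentiating $J_k(G)=\Phi(G,u(G))$ gives $dJ_k[H]=u^TG^{-1}HG^{-1}u$. This is (2.1), a contradiction.

Hence $\Sigma\cap\overline{\Sigma'}$ has smaller dimension than $\Sigma$. We keep its complement in $\Sigma$ and repeat the construction on what is left. The process ends because the dimension drops. ∎

We also need a standard cone estimate.

**Lemma 3.** *Let $H$ be self-adjoint with an invariant subspace $W$. Suppose $|Hv|\ge(a+b)|v|$ on $W$ and $|Hv|\le a|v|$ on $W^\perp$, where $a\ge0$, $b>0$. If $|v^\perp|\le|v^W|$ and $|v'-Hv|\le b|v|/4$, then $|v'^\perp|\le|v'^W|$ and $|v'^W|\ge(a+b/2)|v^W|$.*

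**Proof.** The error is at most $b|v^W|/2$. Therefore $|v'^\perp|\le(a+b/2)|v^W|\le|v'^W|$. ∎

## 3. Notation and assumptions

Let $f=(f_1,\dots,f_d):\mathbb R^n\to\mathbb R^d$, $A=Df$ and $G=AA^T$. Let $M$ be the set of zeros of $f$ at which $A$ has rank $d$. We study the losses
$$L(w)=\frac{\varepsilon^2}{\tau}\,\ell\big(f(w)/\varepsilon\big),$$
with $\ell$ fixed and $\varepsilon$ small. Gradient descent with step $\tau$ reads
$$w_{t+1}=w_t-\varepsilon A(w_t)^Tg_t,\qquad g_t=\nabla\ell(u_t),\qquad u_t=f(w_t)/\varepsilon .\tag{3.1}$$

**Assumption 1.** The function $\ell$ is even, $C^1$ and strongly convex on every ball. Also $\ell(0)=0$, and $\ell(u)=o(|u|^2)$ as $|u|\to\infty$.

By convexity, this implies that $\ell(u)\to\infty$ and $|\nabla\ell(u)|=o(|u|)$ at infinity. The scaling (3.1) covers three situations.

* The loss $L_p=\sum|f_i|^p$ with $1<p<2$ and a small step. Here $\ell(u)=\sum|u_i|^p$ and $\varepsilon=\tau^{1/(2-p)}$.
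* The smoothings $\sum(\sqrt{f_i^2+\tau^2}-\tau)$ and $\tau\sum\log\cosh(f_i/\tau)$ of $L_1$. Here $\varepsilon=\tau$.
* A network of width $m$, with a fixed loss and a fixed step. Here $\varepsilon=\sqrt{\tau/m}$, as we explain in Section 9.

For the third situation we measure parameters in a norm $\|\cdot\|$ that dominates the Euclidean norm $|\cdot|$. Until Section 9 the reader may take the two to be equal. Gradients and inner products are always Euclidean.

**Assumption 2.** We are given $U\subset\mathbb R^n$ and $\Lambda\ge1$. Within $\|\cdot\|$-distance $1/\Lambda$ of $U$, the map $f$ is $C^3$ and $G\succeq I/\Lambda$. In the same region, the vector fields $\nabla f_i$ and their first two derivatives have norm at most $\Lambda$, as maps on $(\mathbb R^n,\|\cdot\|)$.

For a fixed $C^3$ map, this holds on every compact set where $A$ has rank $d$. Doubling $\Lambda$ lets us replace $U$ by its $1/(2\Lambda)$-neighborhood, and we do so when needed. Unless stated otherwise, constants $c,C>0$ depend only on $\ell$, $\Lambda$ and a bound for $|u_0|$, and $\varepsilon$ is small in terms of these. In particular they do not depend on $n$.

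Put $A^+=A^TG^{-1}$ and $P=I-A^+A$. Write $\nabla_M=P\nabla$ for the gradient along the level sets of $f$. For $g\in\mathbb R^d$ and $X=A^Tg$, define
$$V(w,g)=\tfrac14\nabla_M\big(g^TG(w)g\big)=\tfrac12P\,DX[X].$$
This is quadratic in $g$. By Assumption 2 its coefficients are bounded and have bounded derivatives in $\|\cdot\|$, while $G$ and $A^+$ have two bounded derivatives.

Finally, let $J(G)=\max_u\Phi(G,u)$. We regard functions of $G$ as functions of $w$ through $G(w)$. Since $|u|_G^2=\min\{|x|^2:Ax=u\}$,
$$J=\max_{x\in\mathbb R^n}\big(\ell(Ax)-|x|^2\big).$$
The substitution $v=\varepsilon x$ shows that $\tilde J=\varepsilon^2J/\tau$ is the maximum of (1.1), and the other critical values correspond in the same way. A displacement $-\varepsilon^2\nabla_MJ$ is therefore a gradient step of size $\tau$ on $\tilde J$.

## 4. Preliminary calculations

We replace tubular coordinates by one Newton step toward $M$. Set
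$$q_t=w_t-\varepsilon A^+(w_t)u_t,\quad G_t=G(q_t),\quad E_t=\Phi(G_t,u_t),\quad\rho_t=\nabla_u\Phi(G_t,u_t).$$

**Lemma 4.** *Under Assumptions 1 and 2, as long as $w_0,\dots,w_t\in U$, we have $|u_t|,|u_{t+1}|\le C$ and*
$$u_{t+1}=F_{G_t}(u_t)+O(\varepsilon|g_t|^2),\tag{4.1}$$
$$q_{t+1}=q_t-\varepsilon^2V(q_t,g_t)+O\big(\varepsilon^2|g_t||\rho_t|+\varepsilon^3|g_t|^3\big),\tag{4.2}$$
$$E_{t+1}\ge E_t+c|\rho_t|^2-C\varepsilon^2|g_t|^2 .\tag{4.3}$$
*The error in (4.2) is measured in $\|\cdot\|$, and $\|q_{t+1}-q_t\|\le C\varepsilon^2|g_t|^2$.*

**Proof.** First suppose $|u_t|\le B$, and let constants depend on $B$. Write $g=g_t$ and $X=A^Tg$, and evaluate at $w_t$ when no argument is shown. Strong convexity gives $|u_t|\le C|g|$. Hence $|\rho_t|\le C|g|$ and $\|q_t-w_t\|\le C\varepsilon|g|$. By Taylor's formula,
$$u_{t+1}=u_t-Gg+\tfrac\varepsilon2D^2f[X,X]+O(\varepsilon^2|g|^3).$$
This gives (4.1). Since $u_t=\frac12G_t(g-\rho_t)$, it also gives
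$$u_{t+1}=-\tfrac12Gg+O(|\rho_t|+\varepsilon|g|^2).\tag{4.4}$$

Using $A^+Gg=X$, we find
$$\begin{aligned}q_{t+1}-q_t&=-\varepsilon X-\varepsilon A^+(u_{t+1}-u_t)-\varepsilon\big(A^+(w_{t+1})-A^+\big)u_{t+1}\\&=-\tfrac{\varepsilon^2}2A^+D^2f[X,X]+\varepsilon^2DA^+[X]\,u_{t+1}+O(\varepsilon^3|g|^3).\end{aligned}$$
Differentiating the identity $A^+(AX)=X$ along $X$, with $g$ fixed, gives
$$DA^+[X]\,Gg=P\,DX[X]-A^+D^2f[X,X].$$
When we insert (4.4), the terms containing $D^2f$ cancel. What remains is $-\varepsilon^2V(w_t,g)$, with the error stated in (4.2). Replacing $w_t$ by $q_t$ costs $O(\varepsilon^3|g|^3)$. This proves (4.2) and the bound on $\|q_{t+1}-q_t\|$.

Next apply Lemma 1 with $\zeta$ the error in (4.1). Young's inequality gives
$$\Phi(G_t,u_{t+1})\ge E_t+c|\rho_t|^2-C|\zeta|^2.$$
Since $|G_{t+1}-G_t|\le C\varepsilon^2|g|^2$, we obtain (4.3).

It remains to choose $B$. The eigenvalues of $G$ are at most $\bar\lambda=d\Lambda^2$. Choose $C_0$ with $\ell(v)\le|v|^2/(2\bar\lambda)+C_0$ for all $v$. For any $u$ and $g=\nabla\ell(u)$, convexity gives
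$$\langle g,u\rangle\ge\ell(u)+\bar\lambda|g|^2-\ell(\bar\lambda g)\ge\ell(u)+\tfrac12\bar\lambda|g|^2-C_0 .$$
Therefore
$$|F_G(u)|_G^2\le|u|_G^2-2\ell(u)+2C_0 .\tag{4.5}$$
If $|u_t|\le B$ and $\varepsilon$ is small in terms of $B$, it follows that
$$|u_{t+1}|^2_{G_{t+1}}\le|u_t|_{G_t}^2-2\ell(u_t)+2C_0+1.$$
So $|u_t|_{G_t}^2$ can increase only while $u_t$ lies in a bounded set independent of $B$, and then by at most $2C_0+1$. This gives a bound on $|u_{t+1}|$ independent of $B$. We take $B$ to be that bound and conclude by induction. ∎

Write $S(t_0,t_1)=\varepsilon^2\sum_{t_0\le t<t_1}|g_t|^2$. Since $E_t$ is bounded, summing (4.3) gives
$$\sum_{t_0\le t<t_1}|\rho_t|^2\le C\big(1+S(t_0,t_1)\big).\tag{4.6}$$
Thus the total squared failure of the iterates to form a two-cycle stays bounded over $\varepsilon^{-2}$ steps.

**Remark.** For $\ell(u)=\sum h(u_i)$, the requirement that $u_0$ be bounded only discards the primary phase. In that case $\langle g,u\rangle\ge c|g||u|$. Put $r_t=|f(w_t)|_{G(w_t)}$. While $w_t\in U$ and $C\varepsilon\le r_t\le c$,
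$$r_{t+1}^2=r_t^2-2\varepsilon\langle g_t,f(w_t)\rangle+O(\varepsilon^2|g_t|^2+\varepsilon|g_t|r_t^2)\le r_t^2-c\varepsilon|g_t|r_t .$$
So $r_{t+1}\le r_t-c\varepsilon|g_t|$. The run reaches $r_t\le C\varepsilon$ in $O(1/\varepsilon)$ steps, along a path of length $O(r_0)$. The constants here do not depend on $u_0$.

## 5. Even losses without noise

We now describe every limit of the drift. Let $\ell$ be definable, and fix $f$, a compact set $U$ on which $A$ has rank $d$, and $T>0$. Consider runs with $\varepsilon\to0$ and $u_0$ bounded which stay in $U$ for $t\le T/\varepsilon^2$. By Lemma 4, this last condition holds for every $T$ if $f^{-1}(0)$ is compact, $U$ is a neighborhood of it, and $w_0\in U$. Put $t(\theta)=\lfloor\theta/\varepsilon^2\rfloor$.

The increments of $q_t$ are $O(\varepsilon^2)$, and both $w_t-q_t$ and $f(w_t)$ are $O(\varepsilon)$. Along a subsequence, $w_{t(\theta)}$ therefore converges uniformly to a Lipschitz curve $q(\theta)$ in $M$.

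By (4.3), the sequence $E_t+C\varepsilon^2t$ is nondecreasing. By Helly's theorem we may assume that $E_{t(\theta)}\to j(\theta)$ for every $\theta$, where $j(\theta)+C\theta$ is nondecreasing. We may also assume that the images of Lebesgue measure under $\theta\mapsto(\theta,u_{t(\theta)})$ converge weakly to a measure $\nu=d\theta\,\nu_\theta(du)$.

We first locate $\nu$. By (4.6), $\varepsilon^2\sum|\rho_t|^2\to0$, so
$$\int|\nabla_u\Phi(G(q(\theta)),u)|^2\,d\nu=0.$$
For every continuous function $\chi(\theta)$,
$$\int|\Phi(G(q(\theta)),u)-\chi(\theta)|\,d\nu=\lim\int|E_{t(\theta)}-\chi|\,d\theta=\int|j-\chi|\,d\theta .$$
Let $\chi\to j$ in $L^1$. We conclude that, for almost every $\theta$, the measure $\nu_\theta$ is carried by the compact set
$$Z(\theta)=\{u:\ \nabla_u\Phi(G(q(\theta)),u)=0,\ \ \Phi(G(q(\theta)),u)=j(\theta)\}.$$
By taking limits of critical points, $Z(\theta)$ is nonempty at every continuity point of $j$.

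By (4.6) and the Cauchy–Schwarz inequality, the errors in (4.2) add up to $O(\varepsilon)$. Passing to the limit gives
$$\dot q(\theta)=-\int V(q(\theta),\nabla\ell(u))\,\nu_\theta(du)\quad\text{for almost every }\theta.\tag{5.1}$$

Next we compute the variation of $j$. For a manifold $\Sigma$ from Lemma 2, let
$$I_{\Sigma,k}=\{\theta:\ G(q(\theta))\in\Sigma,\ j(\theta)=J_k(G(q(\theta)))\}.$$
These finitely many sets cover the continuity points of $j$. So all but countably many $\theta$ are non-isolated points of one of them.

Take such a $\theta$ at which $q$ and $j$ are differentiable, and form difference quotients along $I_{\Sigma,k}$. They show that $\dot G=\frac d{d\theta}G(q(\theta))$ is tangent to $\Sigma$ and that $j'=dJ_k[\dot G]$. By (2.1),
$$j'(\theta)=\langle V(q,\nabla\ell(u)),\dot q\rangle\qquad\text{for every }u\in Z(\theta).$$
Integrating against $\nu_\theta$ and using (5.1), we get $j'=-|\dot q|^2$ almost everywhere.

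At every non-isolated point of $I_{\Sigma,k}$, the difference quotients of $j$ along that set are bounded. Hence $j'=+\infty$ at only countably many points. By de la Vallée Poussin's theorem [S37, Ch. IV], a nonconstant, continuous, singular, nondecreasing function has derivative $+\infty$ on an uncountable set. So $j+C\theta$ has no continuous singular part.

Finally, let $M^\circ$ be the union of the interiors in $M$ of the sets $\{q:G(q)\in\Sigma\}$. These finitely many locally closed sets cover $M$, so $M^\circ$ is open and dense. On $M^\circ$ each $J_k$ is $C^1$ where it is defined. By (2.1), $\nabla_MJ_k=V(q,\nabla\ell(u))$ there for every critical point $u$ of value $J_k$.

We collect these conclusions.

**Theorem 1.** *Let $\ell$ be definable and satisfy Assumption 1. Let $f$ be $C^3$, with $Df$ of rank $d$ on a compact set $U$. Take any sequence of runs of (3.1), with $\varepsilon\to0$ and $u_0$ bounded, that stay in $U$ for $t\le T/\varepsilon^2$. Along a subsequence, $w_{t(\theta)}$ converges uniformly to a Lipschitz curve $q:[0,T]\to M$ and $E_{t(\theta)}$ converges pointwise to a function $j$. Every such limit has the following properties.*

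*(a) For all but countably many $\theta$, $j(\theta)$ is a critical value $J_{k(\theta)}(q(\theta))$.*

*(b) For almost every $\theta$, $-\dot q$ lies in the convex hull of $\{V(q,\nabla\ell(u)):u\in Z(\theta)\}$. At almost every time at which $q$ lies in the open dense set $M^\circ$, this says that*
$$\dot q=-\nabla_MJ_{k(\theta)}(q).$$

*(c) The function $j(\theta)+\int_0^\theta|\dot q|^2$ is nondecreasing and increases only by jumps.*

## 6. Even losses with noise

A deterministic run may sit on a saddle of $\Phi$, for instance because of a symmetry. We show that very little noise prevents this, using a coupling argument of the kind in [JGN+17].

Keep the setting of Section 5 and suppose that $\ell$ is $C^2$. Fix $\alpha\ge3$, and add to (3.1) independent vectors $\xi_t$, uniform in the ball of radius $\varepsilon^\alpha$. This adds $O(\varepsilon^2)$ to the errors in (4.1) and (4.3), and $O(\varepsilon^3)$ to the error in (4.2). So $u_t$ and $\sum|\rho_t|^2$ remain bounded over $O(\varepsilon^{-2})$ steps, and Section 5 applies to each realization.

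Fix $\kappa>0$. In this section constants may also depend on $n$, $T$, $\alpha$ and $\kappa$. Call a time $t\le T/\varepsilon^2$ *unstable* if $w_0,\dots,w_t\in U$ and $\nabla_u^2\Phi(G_t,u_t)$ has an eigenvalue at least $\kappa$. Let $N=\lceil\log^2\varepsilon\rceil$. The next $N$ iterates lie within $O(\varepsilon)$ of $w_t$, so our estimates apply to them. Call $t$ *quiet* if $|\rho_{t+i}|\le N^{-2}$ for $0\le i\le N$. Since $\sum|\rho_t|^2\le C$, at most $CN^5$ unstable times fail to be quiet.

Now fix the history up to an unstable time $t$, and fix all the noise after $\xi_t$. Suppose two values $\xi,\xi'$ of $\xi_t$ both make $t$ quiet. Since $F_G(u)=-u-G\nabla_u\Phi$, both runs satisfy $u_{t+i}=(-1)^iu_t+o(1)$, uniformly for $i\le N$. The segment joining their $(t+i)$-th iterates has length $O(\varepsilon)$, so $f/\varepsilon=(-1)^iu_t+o(1)$ along it. As $\nabla^2\ell$ is even, the Jacobian of the update on these segments is $H+o(1)$, where
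$$H=I-A(q_t)^T\nabla^2\ell(u_t)A(q_t).$$

Because $t$ is unstable, $H$ has an eigenvalue at most $-1-c$. The moduli of its eigenvalues omit an interval $(a,a+b)\subset[1,1+c]$ with $b=c/(n+1)$. Let $W\neq0$ be spanned by the eigenvectors whose eigenvalues have modulus at least $a+b$.

If $\xi-\xi'\in W$, Lemma 3 shows that the $W$-component of the difference of the two runs grows by a factor $1+b/2$ at each step. The runs stay $O(\varepsilon)$ apart, so $|\xi-\xi'|\le(1+b/2)^{-N}$. By Fubini's theorem, the conditional probability that $t$ is quiet is at most $C\varepsilon^{-\alpha}(1+b/2)^{-N}$. This is smaller than every power of $\varepsilon$.

The expected number of unstable times is therefore $O(N^5)$. If $\varepsilon$ runs through a summable sequence, then almost surely $\varepsilon^2$ times this number tends to zero, for every rational $\kappa>0$. Every limit measure $\nu$ then gives no mass to the open set where $\nabla_u^2\Phi$ has a positive eigenvalue. This establishes the next result.

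**Theorem 2.** *In the setting of Theorem 1, suppose that $\ell$ is $C^2$. Add independent noise, uniform in a ball of radius $\varepsilon^\alpha$ for any fixed $\alpha\ge3$, and let $\varepsilon$ run through a summable sequence. Almost surely, Theorem 1 holds for every subsequence of runs that stay in $U$, with $Z(\theta)$ in (b) replaced by its subset on which $\nabla_u^2\Phi\preceq0$.*

## 7. Following one maximum

We return to (3.1) without noise and prove an error bound. From now on $f$ and $n$ may depend on $\varepsilon$.

A *stable branch* over an open set $\mathcal O$ of positive definite matrices is a continuous choice of critical points $\pm u^*(G)$, near which $\ell$ is $C^2$ and at which $\nabla^2_u\Phi\prec0$. By the implicit function theorem, $u^*$ is locally $C^1$. Put $g^*=\nabla\ell(u^*)$ and $J^*(G)=\Phi(G,u^*(G))$. Differentiation gives
$$\nabla_MJ^*=V(\cdot,g^*).$$

The derivative of $F_G$ at $\pm u^*$ is $I-G\nabla^2\ell(u^*)$. It is self-adjoint for $|\cdot|_G$, and its eigenvalues lie in $(-1,1)$ because $0\prec\nabla^2\ell(u^*)\prec2G^{-1}$. Write $d_G(u)=\min_\pm|u\mp u^*(G)|_G$. For $G$ in a compact subset of $\mathcal O$, there are thus $r>0$ and $\gamma\in(0,1)$ such that
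$$d_G(F_G(u))\le\gamma\,d_G(u)\qquad\text{whenever }d_G(u)\le r .\tag{7.1}$$
It follows that the *basin*
$$\mathcal B=\{(G,u):G\in\mathcal O,\ d_G(F_G^t(u))\to0\}$$
is open, and that the convergence is uniform on its compact subsets.

Fix compact sets $\mathcal K\subset\mathcal O$ and $\mathcal B_0\subset\mathcal B$, and suppose that $(G(w_0),u_0)\in\mathcal B_0$. Let $q(\theta)$ solve $\dot q=-\nabla_MJ^*$ on $[0,T]$, with $\|q(0)-w_0\|\le\Lambda\varepsilon$ and $G(q(\theta))\in\mathcal K$. Suppose Assumption 2 holds on this curve. We argue up to the first time at which $\|q_t-q(\varepsilon^2t)\|$ exceeds a small fixed radius. Before that time, $G_t$ lies in a compact neighborhood of $\mathcal K$ in $\mathcal O$.

By (4.1) and uniform convergence on $\mathcal B_0$, there is a fixed $t_0$ with $d_{G_{t_0}}(u_{t_0})\le r$ for small $\varepsilon$. After $t_0$, Lemma 4 and (7.1) give
$$d_{G_{t+1}}(u_{t+1})\le\gamma\, d_{G_t}(u_t)+C\varepsilon .$$
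So $d_{G_t}(u_t)\le C(\gamma^t+\varepsilon)$. The same bound then holds for $|\rho_t|$ and for $\min_\pm|g_t\mp g^*(G_t)|$. Equation (4.2) becomes
$$q_{t+1}=q_t-\varepsilon^2\nabla_MJ^*(q_t)+O\big(\varepsilon^2(\gamma^t+\varepsilon)\big).$$
This is Euler's method for a bounded Lipschitz vector field, with errors of total size $O(\varepsilon)$. Gronwall's inequality gives $\|q_t-q(\varepsilon^2t)\|\le C\varepsilon$, so the stopping time is not reached. We have arrived at the following statement.

**Theorem 3.** *Let $\ell$ satisfy Assumption 1. Fix a stable branch and compact sets $\mathcal K\subset\mathcal O$, $\mathcal B_0\subset\mathcal B$. Let $q$ solve $\dot q=-\nabla_MJ^*$ on $[0,T]$, with $G(q(\theta))\in\mathcal K$ and with Assumption 2 holding on its image. If $\|q(0)-w_0\|\le\Lambda\varepsilon$, $(G(w_0),u_0)\in\mathcal B_0$ and $\varepsilon\le\varepsilon_0$, then for $t\le T/\varepsilon^2$,*
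$$\|w_t-q(\varepsilon^2t)\|\le C\varepsilon,\qquad d_{G_t}(u_t)\le C(\gamma^t+\varepsilon).$$
*The constants $C$, $\varepsilon_0$ and $\gamma<1$ depend only on $\ell,\Lambda,T,\mathcal K,\mathcal B_0$ and the branch.*

For analytic losses the basin condition is generic. The argument follows [LSJR16].

**Lemma 5.** *Let $\ell$ be real analytic and satisfy Assumption 1. For almost every $G$, all critical points of $\Phi(G,\cdot)$ are nondegenerate. Whenever they are, $(G,u)$ lies in the basin of a stable branch for almost every $u$.*

**Proof.** The map $(H,u)\mapsto\nabla\ell(u)-Hu$, with $H$ symmetric, is a submersion where $u\ne0$. Degeneracy at $u=0$ is a proper algebraic condition on $H$. So the first claim follows from parametric transversality.

By (4.5), orbits and critical points are bounded, so in the nondegenerate case there are finitely many critical points. Along an orbit of $-F_G=\mathrm{id}+G\nabla_u\Phi$, Lemma 1 gives $\nabla_u\Phi\to0$. The increments tend to zero as well, so the orbit converges to one critical point.

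At a critical point that is not a maximum, $I+G\nabla_u^2\Phi$ has a nonzero spectral subspace $W$ with eigenvalues above $1$. Its other eigenvalues lie in $(-1,1)$. By Lemma 3, applied with $|\cdot|_G$, the closed set of points whose orbits stay in a small closed ball around it meets each translate of $W$ at most once. That set is therefore null.

It remains to see that preimages of null sets under $F_G$ are null. We have $\inf\operatorname{tr}\nabla^2\ell=0$, since otherwise the spherical means of $\ell$ would grow quadratically. So the analytic function $\det(I-G\nabla^2\ell)$ is not identically zero, and $F_G$ is a local diffeomorphism almost everywhere. ∎

**Example.** For $L_p$, maximizing over $|x|$ gives
$$J=c_p\|Df\|_{2\to p}^{2p/(2-p)},\qquad c_p=\tfrac{2-p}p\big(\tfrac p2\big)^{2/(2-p)} .$$
Under Cooper's perpendicularity assumption, $G$ is diagonal on $M$ and $\Phi$ separates. All its local maxima are then nondegenerate, with the common value $J=c_p\operatorname{tr}G^{p/(2-p)}$. At $p=1$ this expression equals $K/8$.

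Without perpendicularity, one function does not suffice. For $|q|<1$ and $x\in\mathbb R^2$, let
$$f(q,x)=\begin{pmatrix}1&q\\q&1\end{pmatrix}^{1/2}x .$$
At $q=0$ there are nondegenerate maxima of the forms $(a,a)$ and $(a,-a)$, and $V=\frac12g_1g_2\,\partial_q$ has opposite signs at them. By Theorem 3, two runs that start within $O(\varepsilon)$ of the origin can drift in opposite directions.

## 8. One unstable direction

We now identify a setting in which the global maximum $J$ is selected, and follow the iterates for all time.

**Assumption 3.** The function $\ell(u)=\sum\psi(u_i^2)$ satisfies Assumption 1. Here $\psi$ is real analytic on a neighborhood of $[0,\infty)$, $\psi''<0$, and $\psi'(0)=\frac12$.

Both $\sum\log\cosh u_i$ and $\sum(\sqrt{1+u_i^2}-1)$ qualify. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, with $\lambda_2=0$ if $d=1$. On $M$, the matrices $G$ and $\tau\nabla^2L$ have the same nonzero eigenvalues. So exactly one direction is unstable on
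$$\mathcal O=\{G:\lambda_2<2<\lambda_1\}.$$

**The critical points.** Write $g=\nabla\ell(u)=\Delta u$, where $\Delta=\operatorname{diag}(2\psi'(u_i^2))$ satisfies $0\prec\Delta\preceq I$. Let $\rho=\nabla_u\Phi(G,u)$. For $u\neq0$,
$$-\langle\rho,u\rangle>(2/\lambda_1-1)|u|^2.\tag{8.1}$$
If $\lambda_1\le2$, the origin is therefore the only critical point, and $\Phi<0$ elsewhere. If $\lambda_1>2$, the origin is not a local maximum, and $J>0$.

Let $G\in\mathcal O$, and let $u\ne0$ be critical. The matrix $Q=2G^{-1}-\Delta$ annihilates $u$. It has at least $d-1$ positive eigenvalues, because $Q\succeq2G^{-1}-I$. So $Q\succeq0$, with kernel $\mathbb Ru$. Concavity of $\psi$ gives
$$\Phi(G,v)\le\Phi(G,u)-\tfrac12v^TQv,$$
with strict inequality unless $v_i^2=u_i^2$ for all $i$. Hence $\pm u$ are the only global maximizers. They are nondegenerate, since
$$-\nabla_u^2\Phi=Q+\operatorname{diag}\big(-4u_i^2\psi''(u_i^2)\big)$$
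and the second matrix is positive semidefinite and positive on $u$. The origin is nondegenerate too.

So the global maximizers form the only stable branch over $\mathcal O$. By Lemma 5, its basin $\mathcal B$ contains almost every $u$ for each $G\in\mathcal O$. On this branch, under Assumption 2,
$$J=\sum_i\big(\psi(u_i^{*2})-u_i^{*2}\psi'(u_i^{*2})\big)\asymp|u^*|^4\asymp|g^*|^4 .\tag{8.2}$$
In particular $|\nabla_MJ|^2\le CJ$, so the flow of $J$ cannot reach $\lambda_1=2$ in finite time. We call a flow line *regular* if it exists for all $\theta\ge0$ with $G\in\mathcal O$, Assumption 2 holds on its image, and along it
$$\lambda_2\le2-1/\Lambda,\qquad|\nabla_MJ|^2\ge J/\Lambda .\tag{8.3}$$

**The flow near the threshold.** Let $e$ be a unit top eigenvector of $G$. When $\lambda_1$ is simple, $\nabla_M\lambda_1=4V(\cdot,e)$. For $|u|\le1$ we have $\rho=(I-2G^{-1})g+O(|g|^3)$. If $\lambda_2\le2-c$, the component of $g$ orthogonal to $e$ is thus $O(|\rho|+|g|^3)$, and
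$$\big\|V(w,g)-|g|^2V(w,e)\big\|\le C(|g||\rho|+|g|^4).\tag{8.4}$$

Call $\bar w$ *$\delta$-marginal* if Assumption 2 holds for $U=\{\bar w\}$ and, at $\bar w$,
$$\lambda_2\le2-1/\Lambda,\qquad2<\lambda_1\le2+\delta,\qquad|\nabla_M\lambda_1|\ge1/\Lambda .$$
For small $\delta$, there is a ball $\mathcal N$ of fixed radius around such a point on which
$$\langle V(w,e),V(w,g)\rangle\ge c|g|^2-C|\rho|^2\qquad\text{for all }u\in\mathbb R^d.\tag{8.5}$$
For $|u|$ below a small constant $r$, this follows from (8.4). For $|u|\ge r$, we have $|\rho|\ge c|u|\ge c|g|$ whenever $\lambda_1$ is close enough to $2$. This follows from (8.1), compactness, and $|g|=o(|u|)$ at infinity. So (8.5) holds there too, after enlarging $C$. All these constants depend only on $\ell$ and $\Lambda$.

Along the flow line from $\bar w$, inequality (8.5) with $u=u^*$ gives
$$\dot\lambda_1\le-c|g^*|^2\le-c\|\dot q\|.$$
Since $\lambda_1>2$ throughout, the flow line has length at most $C\delta$. For small $\delta$ it stays in $\mathcal N$ forever. By (8.2) and (8.5) it is regular, with a larger $\Lambda$.

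Conversely, let $q$ be a regular flow line. Then $J(q(\theta))\le Ce^{-\theta/\Lambda}$. Given a small $\delta$, there is thus a time $T=T(\delta)$ at which $\lambda_1\le2+\delta$ and $|u^*|\le\delta$. By (8.2)–(8.4), $|V(q(T),e)|\ge c$. So $\bar w=q(T)$ is $\delta$-marginal, with a larger $\Lambda$ that does not depend on $\delta$.

**The iterates near the threshold.** Suppose $\|q(0)-w_0\|\le\Lambda\varepsilon$ and $(G(w_0),u_0)\in\mathcal B_0$, a compact subset of $\mathcal B$. On $[0,T]$ we have $J(q(\theta))\ge ce^{-CT}$, so Theorem 3 applies. At $t_1=\lfloor T/\varepsilon^2\rfloor$, the pair $(q_{t_1},u_{t_1})$ is within $C_T\varepsilon$ of $(\bar w,\pm u^*(G(\bar w)))$. From now on $\varepsilon$ is small in terms of $\delta$.

Let $t_0\ge t_1$ be a time at which $q_{t_0}$ lies in the ball concentric with $\mathcal N$ of half the radius, and $\lambda_1(G_{t_0})\le2+\beta$ with $0\le\beta\le2\delta$. Suppose $q_t\in\mathcal N$ for $t_1\le t\le t_0$. We claim that, for a large constant $C_1$,
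$$S(t_0,\infty)\le\sigma:=C_1(\beta+\varepsilon^{2/3}).\tag{8.6}$$

Otherwise, stop when $S(t_0,t)$ first reaches $\sigma$. Up to then $q_t$ moves by at most $C\sigma$, so it stays in $\mathcal N$. By (4.6), $\sum|\rho_t|^2\le C$ over this period. By (4.2), (8.5) and Young's inequality,
$$\lambda_1(G_{t+1})-\lambda_1(G_t)\le-c\varepsilon^2|g_t|^2+C\varepsilon^2|\rho_t|^2 .$$
Hence $\lambda_1(G_t)\le2+\beta-cS(t_0,t)+C\varepsilon^2$.

At the steps with $S(t_0,t)\ge\sigma/2$, this gives $\lambda_1(G_t)\le2-c\sigma/4$. By (8.1), $|\rho_t|\ge c\sigma|g_t|$ at those steps. They contribute at least $\sigma/4$ to $S$, so
$$C\ge\sum|\rho_t|^2\ge c\sigma^3/\varepsilon^2\ge cC_1^3.$$
This is false for large $C_1$, and (8.6) follows.

Apply (8.6) with $t_0=t_1$ and $\beta=2\delta$. We find that $u_t\to0$ and that $q_t$ has finite length, so $w_t$ converges to a point $w_\infty\in M$. After $t_1$, both the iterates and the flow stay within $C\delta$ of $\bar w$. As $\delta$ is arbitrary, the flow approximates the iterates uniformly in time.

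If $\lambda_1(G_t)\le2$ for some $t\geq t_1$, apply (8.6) at the first such time, with $\beta=0$. At that time $\lambda_1\ge2-C\varepsilon^2$. Whether or not such a time exists, we obtain
$$\lambda_1(G(w_\infty))\ge2-C\varepsilon^{2/3}.$$

For the upper bound, note that $E_t\ge-C\delta$ and $\lambda_1(G_t)\le2+C\delta$ for $t\ge t_1$. When $\lambda_1\le2$, $\Phi$ is negative away from the origin. By compactness, $\sup_{t\ge t_1}|u_t|$ is therefore as small as we wish when $\delta$ is small. By (4.1), so is the ratio of $|u_{t+1}-(I-G(\bar w))u_t|$ to $|u_t|$.

Apply Lemma 3 to $I-G(\bar w)$, with $W$ the top eigenline of $G(\bar w)$, $a=1-1/\Lambda$ and $b=1/\Lambda$. The vector $u_{t_1}$ is nonzero and lies in the cone of that lemma, because the component of $u^*$ orthogonal to $W$ is $O(|u^*|^3)$. So all later $u_t$ are nonzero and lie in the cone.

The top eigenvector $e_\infty$ of $G(w_\infty)$ is within $C\delta$ of $W$. Thus $|\langle u_t,e_\infty\rangle|\ge|u_t|/2>0$, and (4.1) gives
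$$\frac{\langle u_{t+1},e_\infty\rangle}{\langle u_t,e_\infty\rangle}\longrightarrow1-\lambda_1(G(w_\infty)).$$
Since $u_t\to0$, this forces $\lambda_1(G(w_\infty))\le2$. We summarize the section.

**Theorem 4.** *Let $\ell$ satisfy Assumption 3.*

*(a) Over $\mathcal O=\{\lambda_2<2<\lambda_1\}$, the global maximizers of $\Phi$ form a stable branch. Its basin $\mathcal B$ contains almost every $u$ for each $G\in\mathcal O$. Thus Theorem 3 applies with $J^*=J$.*

*(b) Let $q$ be a flow line of $J$ that is regular in the sense of (8.3). Let $\|q(0)-w_0\|\le\Lambda\varepsilon$, and let $(G(w_0),u_0)$ lie in a compact set $\mathcal B_0\subset\mathcal B$. For small $\varepsilon$, the iterates converge to a point $w_\infty\in M$ with*
$$\frac{2-C\varepsilon^{2/3}}\tau\le\lambda_{\max}\big(\nabla^2L(w_\infty)\big)\le\frac2\tau .$$
*Moreover, $\sup_{t\ge0}\|w_t-q(\varepsilon^2t)\|\to0$ as $\varepsilon\to0$. These bounds depend only on $\ell$, $\Lambda$ and $\mathcal B_0$.*

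*(c) There are $\delta_0>0$ and $\Lambda'$, depending only on $\ell$ and $\Lambda$, such that the flow line from any $\delta_0$-marginal point is regular with constant $\Lambda'$.*

## 9. Wide networks

Fix data $(x_i,y_i)_{i\le d}$ and a $C^3$ activation $\phi$ with $\phi(0)=0$. For a neuron $z=(a,b)$, put $\varphi_i(z)=a\,\phi(\langle b,x_i\rangle)$. Let $\ell$ satisfy Assumption 3. We run gradient descent with a fixed step $\tau$ on
$$\ell(\hat y-y),\qquad\hat y=\frac1{\sqrt m}\sum_{j=1}^m\varphi(z_j).$$
The initial neurons are independent and uniform in a cube centered at $0$. We assume that the limiting tangent kernel $\Theta=\mathbb E[D\varphi\,D\varphi^T]$ is positive definite.

For small steps the neurons barely move [JGH18, COB19]. Above the stability threshold, the kernel was observed to change in [LBD+20]. We now compute the motion of the neurons in that regime.

Set
$$\varepsilon=\sqrt{\tau/m},\qquad w=z/\sqrt m,\qquad f=\varepsilon(\hat y-y),\qquad\|w\|=\max_j|z_j| .$$
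Then gradient descent is exactly (3.1), and $G=\frac\tau m\sum_jD\varphi(z_j)D\varphi(z_j)^T$. In particular $G(w_0)\to\tau\Theta$ in probability. The $j$-th block of $\nabla f_i$ is $\sqrt{\tau/m}\,\nabla\varphi_i(z_j)$. So, with probability tending to one, Assumption 2 holds at $w_0$ with $\Lambda$ independent of $m$ and locally uniform in $\tau$. The flow of a stable branch reads
$$\dot{\bar z}_j=-\frac\tau4\nabla_z\big|D\varphi(z)^Tg^*\big|^2\Big|_{z=\bar z_j}+D\varphi(\bar z_j)^T\mu,\qquad\bar z_j(0)=z_j(0),\tag{9.1}$$
where $\mu\in\mathbb R^d$ is the multiplier that keeps $\hat y$ constant. Its speed is bounded independently of $m$. Hence, over a fixed time interval, it stays where Assumption 2 holds and the branch is defined.

By the central limit theorem, $u_0=\hat y-y$ converges in law to a Gaussian with covariance $\mathbb E[\varphi\varphi^T]$. This covariance is nondegenerate: if $v\cdot\varphi$ vanishes on the cube, so does its gradient, and then $v^T\Theta v=0$.

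Suppose the critical points of $\Phi(\tau\Theta,\cdot)$ are nondegenerate. By Lemma 5, the limiting law of $(G(w_0),u_0)$ is carried by finitely many open basins. Compact subsets of them therefore contain $(G(w_0),u_0)$ with probability as close to one as we wish, for large $m$. So Theorem 3 applies.

Now suppose that $\lambda_1(\Theta)$ is simple, with unit eigenvector $e$. We check that $\nabla_M\lambda_1$ does not vanish. Put $k(b)=\sum e_i\phi(\langle b,x_i\rangle)$ and
$$\chi(z)=|D\varphi(z)^Te|^2=k(b)^2+a^2|\nabla k(b)|^2 .$$
Each $\langle\nabla\chi,\nabla\varphi_i\rangle$ is odd in $a$, so it has mean zero. Thus the projection $P$ has no effect in the limit, and in probability
$$|\nabla_M\lambda_1(w_0)|^2\to\tau^2\,\mathbb E|\nabla\chi|^2 .$$
If this limit were zero, then $\partial_a\chi=2a|\nabla k|^2$ would vanish on the cube. Then $k\equiv k(0)=0$ there, contradicting $e^T\Theta e>0$.

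So if $\tau\lambda_1(\Theta)$ exceeds $2$ by a sufficiently small amount, $w_0$ is $\delta_0$-marginal with probability tending to one, and Theorem 4 applies. In that case the neurons stay in a bounded set, while $\lambda_1(G)$ drops by $\tau\lambda_1(\Theta)-2+o(1)$. Since $D\varphi\,D\varphi^T$ is locally Lipschitz, their mean displacement is bounded below. This gives our last result.

**Theorem 5.** *For the network above, let $\kappa>0$. Each of the following holds with probability at least $1-\kappa$ for all large $m$, with constants independent of $m$.*

*(a) Let $\tau$ be any step size for which the critical points of $\Phi(\tau\Theta,\cdot)$ are nondegenerate. For some $T>0$ and one of the stable branches, the solution of (9.1) satisfies*
$$\max_{t\le Tm}\ \max_j|z_j(t)-\bar z_j(\tau t/m)|\le Cm^{-1/2}.$$
*If $\tau\lambda_2(\Theta)<2<\tau\lambda_1(\Theta)$, nondegeneracy is automatic and the branch is the global maximum.*

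*(b) Suppose $\lambda_1(\Theta)$ is simple. There is $\delta_*>0$, independent of $m$ and $\kappa$, such that for each fixed $\tau$ with $2<\tau\lambda_1(\Theta)<2+\delta_*$, gradient descent converges to a point of zero loss whose sharpness lies in*
$$\big[(2-Cm^{-1/3})/\tau,\ 2/\tau\big].$$
*The error in (a), taken over all $t\ge0$, is $o(1)$ as $m\to\infty$, and $\frac1m\sum_j|z_j(\infty)-z_j(0)|\ge c>0$.*

## 10. Conclusion

For the losses considered here, discrete gradient descent carries out two optimizations at different speeds. Across $M$ it ascends (1.1). Along $M$ it descends the critical value which that ascent has reached. The function predicted in [C18] therefore exists, but in general it has several branches, and the offset of the iterate from $M$ decides which one is followed. The branches depend on the model only through its Gram matrix. Under Assumption 3, with one unstable direction, only the top branch is stable, and it is a sharpness-aware objective whose penalty is set by the step size.

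Several cases lie outside these results. Lemma 1 uses evenness, and (4.6) uses strong convexity. So we do not treat asymmetric losses, the Huber loss, or $L_1$ itself, and $L_2$ is excluded by the growth condition. All our estimates require $Df$ to have full rank. Theorem 1 does not assert that the limit is unique, and it does not say which higher branch is reached at a jump. Determining that branch is the main step left toward a closed equation for the drift when several directions are unstable.
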